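\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\MM}{\mathcal M}
\newcommand{\JJ}{\mathcal J}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\bar\ell}

\begin{document}

\title{Optimality conditions beyond strong stationarity for the control of a rate independent system with history variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal control of a rate independent evolution whose activation threshold depends on the time integral of the state. For this problem, Betz obtained a weakly stationary optimality system by vanishing viscosity. Under weaker assumptions and without regularization, we derive a system that contains the earlier one and is strictly stronger than strong stationarity. Its main additional condition is a reflection law: when the net load reverses, it keeps its speed. The system is equivalent to first-order stationarity with respect to all uniformly small perturbations of the control. The adjoint state has bounded variation, and the multiplier is the sum of an $L^2$ function and point masses. For twice differentiable data, we show under a concavity condition that optimal controls switch only finitely often. For controls with finitely many transversal switches, we prove no-gap second-order conditions.
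\end{abstract}

\noindent\textbf{Key words.} rate independence, history dependence, optimal control, strong stationarity, corner conditions, second-order conditions, fatigue

\smallskip
\noindent\textbf{AMS subject classifications.} 34G25, 47J40, 49J40, 49K21, 74R99

\section{Introduction}
We study necessary and sufficient optimality conditions for the control of the rate independent evolution
\begin{equation}\label{eq:n}
-\partial_q\mathcal E(t,q(t))\in\partial_{\dot q}\mathcal R(\HH(q)(t),\dot q(t))\quad\text{a.e.\ in }(0,T),\qquad q(0)=0.
\end{equation}
The state $q$ and the load $\ell$ take values in $\R^n$. For a fixed $\alpha>0$, the energy and the dissipation are
\[
\mathcal E(t,q)=\frac\alpha2|q|^2-\ell(t)\cdot q,\qquad
\mathcal R(\zeta,\eta)=\begin{cases}\kappa(\zeta)\cdot\eta&\text{if }\eta\ge0,\\ \infty&\text{otherwise.}\end{cases}
\]
This is a finite dimensional prototype of damage with fatigue \cite{aco,ris}. The integral operator $\HH$ records the damage suffered so far, and $\kappa(\HH(q))$ is the remaining toughness. The load is chosen by solving
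\begin{equation}\label{P}\tag{P}
\min_{\ell\in H^1_0(0,T;\R^n)}\ \JJ(\ell):=j(q)+\frac12|q(T)-q_d|^2+\frac12\|\ell\|_{H^1}^2,\qquad\text{where $q$ solves \eqref{eq:n}.}
\end{equation}

Problem \eqref{P} was analyzed by Betz \cite{betz}, who passed to the limit in the optimality systems of viscous problems \cite{aos}. For $\kappa\in C^2$, the main result \cite[Thm.~3.8]{betz} provides an adjoint state $\xi\in L^\infty$ and a multiplier $\lambda\in W^{-1,\infty}$ that satisfy two complementarity relations, but no sign conditions. The signs predicted by a formal Lagrange calculus are obtained in \cite[Prop.~3.10]{betz} if $\bar q(T)\ge q_d$, by an argument that uses $\kappa'=0$ and $j'=0$. The general case is left open there.

For dissipation potentials that do not depend on the state, optimality systems were derived by regularization in \cite{bk13,sww,w3}, and maximum principles for systems with hysteresis go back to Brokate \cite{b88}. The sharpest first-order result known to us is due to Brokate and Christof \cite{bc}. For the scalar stop operator they found a \emph{strong stationarity} system, that is, a multiplier system equivalent to the nonnegativity of all directional derivatives of the reduced objective (B-stationarity). The underlying differentiability theory was begun in \cite{bk15} and extended to non-obtuse polyhedra in \cite{bc25}.

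We show that B-stationarity does not exhaust the first-order information in \eqref{P}, and we identify what is missing. Our main result, Theorem~\ref{thm:main}, requires neither $\kappa\in C^2$ nor any of the additional hypotheses above. It has three parts.
\begin{itemize}
\item Every local minimizer satisfies a strong stationarity system with a unique adjoint state of bounded variation and a unique measure as multiplier.
\item It also satisfies three further conditions. The main one concerns the \emph{net load} $w=\ell-\kappa(\HH(q))$: at each corner of a component of $w$, the two slopes have the same modulus.
\item The enlarged system holds at $\lb$ if and only if $\JJ(\ell)\ge\JJ(\lb)-o(\|\ell-\lb\|_\infty)$.
\end{itemize}
Example~\ref{ex:1} exhibits a continuum of strongly stationary controls, of which the enlarged system retains only finitely many. The corner condition is also the starting point for a second-order theory. It allows us to exclude chattering (Proposition~\ref{prop:finite}) and to characterize quadratic growth (Theorem~\ref{thm:second} and Corollary~\ref{cor}).

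Several ingredients are classical. Differentiating a hysteresis operator through the running maximum is the idea of Brokate and Krej\v c\'\i\ \cite{bk15}. Our reflection law is a Weierstrass--Erdmann corner condition, and it can be read as the free boundary condition of a functional of Alt--Caffarelli type \cite{ac}. Second variations that involve shifts of corners are known from the theory of broken extremals \cite{om}; see also \cite{ckp} for a cost that contains a maximum over time. To our knowledge, the exact characterization in Theorem~\ref{thm:main}, its strict separation from strong stationarity, and the second-order results for \eqref{P} are new.

Section~\ref{s2} expresses the state and its derivative through a running maximum. Section~\ref{s3} splits the problem into scalar ones and proves the main theorem. Section~\ref{s4} contains the second-order analysis. In Section~\ref{s5} we compare our system with the earlier ones.

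\subsection*{Notation}
The subscript in $H^1_0$, $W^{1,1}_0$ and $C_0$ means that the functions on $[0,T]$ vanish at $t=0$. We write $\|\cdot\|_p$ for the $L^p(0,T)$ norm, with $\|v\|_\infty=\max_i\|v^i\|_\infty$, and $\|v\|_{H^1}^2=\|v\|_2^2+\|\dot v\|_2^2$. Scalar functions, maxima, inequalities and products act on vectors componentwise, and $x\cdot y$ is the Euclidean product. We set $x^\pm=\max\{\pm x,0\}$. Measures are finite signed Borel measures on $(0,T]$; they form the dual of $C_0$. A relation such as ``$\lambda\ge0$ on $B$'' refers to the restriction of $\lambda$ to $B$. Integrals without limits extend over $(0,T]$. The letters $c,C$ denote positive constants that may depend on the data and on the reference control.

\section{The control-to-state map and its directional derivative}\label{s2}
The following hypotheses are in force from now on. They are implied by \cite[Assumption~2.1]{betz}.

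\begin{assumption}\label{assu}
The history operator is $\HH(y)(t)=y_0+\int_0^ty\,ds$ with $y_0\in\R^n$. The function $\kappa:\R\to[0,\infty)$ has a Lipschitz constant $L_\kappa>0$ and belongs to $H^2_{\rm loc}(\R)$.
\end{assumption}

We put
\[
W:=\{w\in H^1(0,T;\R^n):w(0)=-\kappa(y_0)\},\qquad \MM w(t):=\max\Big\{0,\max_{s\le t}w(s)\Big\}.
\]
The first part of the next lemma is Skorokhod's reflection lemma.

\begin{lemma}[Equivalent formulation]\label{lem:max}
(i) For $w\in W$, the functions $q=\MM w/\alpha$ and $z=w-\alpha q$ form the only pair in $H^1_0\times W$ with $\alpha q+z=w$ and
\begin{equation}\label{compl}
\dot q\ge0,\qquad z\le0,\qquad z\dot q=0\quad\text{a.e.}
\end{equation}
Moreover, $\alpha\dot q=\dot w\chi_{\{z=0\}}$ and $\dot z=\dot w\chi_{\{z<0\}}$ a.e.

(ii) For $\ell\in H^1_0$, problem \eqref{eq:n} has exactly one solution $q=S(\ell)\in H^1_0$. It is characterized by $\alpha q=\MM w$ with $w=\ell-\kappa(\HH(q))$. The map $\ell\mapsto w$ is a bijection from $H^1_0$ onto $W$. This map, its inverse and $S$ are Lipschitz continuous with respect to $\|\cdot\|_\infty$.
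\end{lemma}

\begin{proof}
(i) We have $0\le\alpha q(t)-\alpha q(s)\le\int_s^t|\dot w|$ for $s<t$. Further, $q$ is locally constant on $\{z<0\}$, and $\dot z=0$ a.e.\ on $\{z=0\}$. This proves everything except uniqueness. For two admissible pairs, $\alpha(q_1-q_2)(\dot q_1-\dot q_2)=z_2\dot q_1+z_1\dot q_2\le0$, so $q_1=q_2$.

(ii) The inclusion \eqref{eq:n} is \eqref{compl} with $z=\ell-\kappa(\HH(q))-\alpha q$. By (i), it is the fixed point equation of $q\mapsto\MM(\ell-\kappa(\HH(q)))/\alpha$. This map is Lipschitz in $\ell$, and it is a contraction on $C_0$ for the norm $\max_te^{-2L_\kappa t/\alpha}\max_i|q^i(t)|$. Hence $S$ is well defined and Lipschitz. The inverse of $\ell\mapsto w$ is $w\mapsto w+\kappa(\HH(\MM w/\alpha))$.
\end{proof}

A control may therefore be specified by $\ell$, by $w$, or by a pair $(q,z)$ that satisfies \eqref{compl}. These symbols always belong together, as do $H:=\HH(q)$ and $b:=\kappa'(H)q$. Thus $\dot\ell=\dot w+b$. We fix a reference control $\lb$, mark its quantities by a bar, and write $\Delta w=w-\bar w$, $\Delta q=q-\bar q$, and so on. Then
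\begin{equation}\label{lip}
\alpha\|\Delta q\|_\infty\le\|\Delta w\|_\infty,\qquad\|\Delta z\|_\infty\le2\|\Delta w\|_\infty.
\end{equation}
Since $(q^i,z^i)$ depends only on $w^i$, \emph{we omit the index $i$ whenever we argue with one component.}

For each component, the active set and the set of growth times are
\[
A:=\{t\in(0,T]:\bar z(t)=0\},\qquad G:=\{t\in(0,T]:\bar q(s)<\bar q(t)\ \ \forall s<t\}\subset A.
\]
The set $G$ is Borel, as its complement is a countable union of intervals. We call the connected components of $(0,T)\setminus A$ \emph{inactive intervals}, and we denote by $\Sigma$ the set of their left endpoints in $(0,T)$. Finally, let
\[
I(t):=\{s\in[0,t]\cap(A\cup\{0\}):\bar q(s)=\bar q(t)\},\qquad\MM'h(t):=\max_{s\in I(t)}h(s).
\]
The set $I(t)$ is compact. Its smallest element is the first time at which $\bar q$ takes the value $\bar q(t)$, and lies in $G\cup\{0\}$. Its largest element is the last point of $A\cup\{0\}$ in $[0,t]$.

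\begin{lemma}[Directional differentiability]\label{lem:dd}
If $h_\tau\to h$ in $C_0$ as $\tau\searrow0$, then
\begin{equation}\label{dansk}
\tau^{-1}\big(\MM(\bar w+\tau h_\tau)-\MM\bar w\big)\to\MM'h\quad\text{pointwise and boundedly.}
\end{equation}
For $v\in C_0$, there is exactly one bounded Borel function $\delta q$ with
\begin{equation}\label{lin}
\alpha\,\delta q=\MM'\big(v-\kappa'(\bar H)\delta H\big),\qquad\delta H(t)=\int_0^t\delta q\,ds,
\end{equation}
and $v\mapsto\delta q$ is Lipschitz in the supremum norm. If $v\in H^1_0$, then $(S(\lb+\tau v)-\bar q)/\tau\to\delta q$ pointwise and boundedly.
\end{lemma}

\begin{proof}
By Danskin's formula, the Hadamard directional derivative of a maximum over a compact set is the maximum of the direction over the maximizers. If $\bar q(t)>0$, the maximizers form the set $I(t)$. If $\bar q(t)=0$, the constant $0$ in the definition of $\MM$ is also maximal and contributes the value $0=h(0)$. This gives \eqref{dansk}. The claims on \eqref{lin} follow from the contraction argument of Lemma~\ref{lem:max}. The difference quotients of $H$ are equi-Lipschitz. By \eqref{dansk}, each of their uniform accumulation points gives a solution of \eqref{lin}. Hence they converge to $\delta H$, and \eqref{dansk} yields the last claim.
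\end{proof}

\section{Optimal control}\label{s3}
As in \cite{betz}, we assume the following for the rest of the paper.

\begin{assumption}
The functional $j:L^2(0,T;\R^n)\to\R$ is of class $C^1$.
\end{assumption}

By Lemma~\ref{lem:dd}, the objective has the directional derivative
\[
\JJ'(\lb;v)=j'(\bar q)\delta q+(\bar q(T)-q_d)\cdot\delta q(T)+(\lb,v)_{H^1}.
\]
Local optimality always refers to the $H^1$ norm.

\begin{definition}
The control $\lb$ is \emph{B-stationary} if $\JJ'(\lb;v)\ge0$ for all $v\in H^1_0$. It is \emph{$L^\infty$-stationary} if
\[
\JJ(\ell)\ge\JJ(\lb)-o(\|\ell-\lb\|_\infty)\quad\text{as }\|\ell-\lb\|_\infty\to0,\ \ell\in H^1_0.
\]
\end{definition}

The second property clearly implies the first.

\begin{lemma}\label{lem:meas}
If $\lb$ is B-stationary, there is a unique $\R^n$-valued measure $\lambda$ with
\begin{equation}\label{grad}
\int v\cdot d\lambda+(\lb,v)_{H^1}=0\quad\forall v\in H^1_0.
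\end{equation}
If $\lb$ is locally optimal, then it minimizes $\JJ$ on a $\|\cdot\|_\infty$-neighborhood in $H^1_0$. In particular, it is $L^\infty$-stationary.
\end{lemma}

\begin{proof}
From $\JJ'(\lb;\pm v)\ge0$ we get $|(\lb,v)_{H^1}|\le C\|v\|_\infty$, and the Riesz theorem gives $\lambda$. Together with Lemma~\ref{lem:max}, this bound yields
\[
\JJ(\ell)-\JJ(\lb)\ge\tfrac12\|\Delta\ell\|_{H^1}^2-C\|\Delta\ell\|_\infty
\]
for small $\|\Delta\ell\|_\infty$. The right-hand side is positive if $\ell$ lies outside the $H^1$ ball of optimality and $\|\Delta\ell\|_\infty$ is small enough.
\end{proof}

Suppose now that \eqref{grad} holds for some measure $\lambda$. In each component, $\bar H$ is nondecreasing and $\int|\kappa''(\bar H)|^2\bar q\,dt=\int_{y_0}^{\bar H(T)}|\kappa''|^2<\infty$. Hence $\bar b\in H^1$. For $t\in(0,T]$ we define
\begin{equation}\label{defs}
\begin{aligned}
g(t)&:=j'(\bar q)(t)-\int_{[t,T]}\kappa'(\bar H)\,d\lambda,&\quad
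\xi(t)&:=\bar q(T)-q_d+\int_t^Tg\,ds-\alpha\lambda([t,T]),\\
f&:=\lb-\dot{\bar b},&
u(t)&:=-\bar b(t)-\int_t^T\lb\,ds-\lambda([t,T]).
\end{aligned}
\end{equation}
Then $f,g\in L^2$, while $\xi$ and $u$ are left-continuous and of bounded variation. By \eqref{grad}, $u=\dot{\bar w}$ a.e., so $u(t)$ and $u(t+)$ are the left and right derivatives of $\bar w$. On $(0,T)$ we have $Du=\lambda+f\,dt$ and $D\xi=\alpha\lambda-g\,dt$. Consequently,
\begin{equation}\label{a}
a:=u-\xi/\alpha\in H^1,\qquad\dot a=f+g/\alpha.
\end{equation}

With each component we associate the scalar functionals
\begin{align}
\Lambda(w)&:=(\bar q(T)-q_d)\Delta q(T)+\int g\,\Delta q\,dt-\int\Delta w\,d\lambda=\int\xi\,\Delta\dot q\,dt-\int\Delta z\,d\lambda,\label{Lam}\\
L(h)&:=\frac1\alpha\Big((\bar q(T)-q_d)\,\MM'h(T)+\int g\,\MM'h\,dt\Big)-\int h\,d\lambda,\notag\\
E(w)&:=\Lambda(w)+\tfrac12\|\Delta\dot w\|_2^2.\notag
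\end{align}
The second equality in \eqref{Lam} follows from Fubini's theorem. By \eqref{dansk}, $L$ is the directional derivative of $\Lambda$ at $\bar w$. Since $-\int u\,\Delta\dot z\,dt=\int\Delta z\,d\lambda+\int f\Delta z\,dt+\bar b(T)\Delta z(T)$, expanding the square in $E$ gives
\begin{equation}\label{F}
E(w)=F(w)-F(\bar w),\qquad F(w):=\int\Big(\tfrac12\dot w^2-\alpha a\dot q+fz+\tfrac12a^2\Big)dt+\bar b(T)z(T).
\end{equation}
Inserting $\Delta\ell=\Delta w+\kappa(H)-\kappa(\bar H)$ in \eqref{grad}, we obtain the exact expansion
\begin{equation}\label{exp}
\JJ(\ell)-\JJ(\lb)=\sum_{i=1}^nE^i(w^i)+(\Delta\dot w,\Delta b)_{L^2}+\rho(w),
\end{equation}
where
\begin{align*}
\rho(w):={}&\tfrac12\|\Delta b\|_2^2+\tfrac12\|\Delta\ell\|_2^2+\tfrac12|\Delta q(T)|^2+j(q)-j(\bar q)-j'(\bar q)\Delta q\\
&-\int\big(\kappa(H)-\kappa(\bar H)-\kappa'(\bar H)\Delta H\big)\cdot d\lambda.
\end{align*}

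\begin{lemma}[Reduction to scalar problems]\label{lem:red}
Suppose that \eqref{grad} holds.

(i) $\lb$ is B-stationary if and only if $L\ge0$ on $C_0$ in each component.

(ii) $\lb$ is $L^\infty$-stationary if and only if $E(w)\ge-o(\|\Delta w\|_\infty)$ in each component.
\end{lemma}

\begin{proof}
(i) By \eqref{lin} and \eqref{grad}, $\JJ'(\lb;v)=\sum_iL^i(h^i)$ with $h=v-\kappa'(\bar H)\delta H$. The right-hand side is continuous in $v\in C_0$. Every $h\in C_0$ arises from some $v\in C_0$: take $\delta q=\MM'h/\alpha$ and $v=h+\kappa'(\bar H)\delta H$.

(ii) Let $\e=\|\Delta w\|_\infty$, which is comparable to $\|\Delta\ell\|_\infty$. The estimate $|\kappa'(x)-\kappa'(y)|\le|x-y|^{1/2}\|\kappa''\|_{L^2(x,y)}$ gives $\|\Delta b\|_\infty=o(\sqrt\e)$, and hence $\rho=o(\e)$. Also $|\Lambda^i|\le C\e$. If one of the numbers $\JJ(\ell)-\JJ(\lb)$ and $\sum_iE^i(w^i)$ is negative, it follows that $\|\Delta\dot w\|_2^2\le C\e$. By \eqref{exp}, the two numbers then differ by $o(\e)$. Since the components of $w$ can be varied independently, the claim follows.
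\end{proof}

\begin{lemma}[Sign conditions]\label{lem:sign}
If $\lb$ is B-stationary, then each component satisfies
\begin{equation}\label{sign}
\xi=0\text{ on }G,\qquad\lambda=0\text{ on }(0,T]\setminus A,\qquad\xi\ge0\text{ and }\lambda\ge0\text{ on }A\setminus G.
\end{equation}
\end{lemma}

\begin{proof}
Let $K\subset(0,T]$ be compact and nonempty. For large $k$, the function $h_k=(1-k\operatorname{dist}(\cdot,K))^+$ lies in $C_0$. Since the sets $I(t)$ are compact, $\MM'(\pm h_k)\to\MM'(\pm\chi_K)$ pointwise. Lemma~\ref{lem:red} thus gives $L(\pm\chi_K)\ge0$.

If $K\cap A=\emptyset$, then $\MM'(\pm\chi_K)=0$, so $\lambda(K)=0$. If $K\cap G=\emptyset$, then $\min I(t)\notin K$ for all $t$, so $\MM'(-\chi_K)=0$ and $\lambda(K)\ge0$. Inner regularity yields the claims on $\lambda$.

Now let $K=[t,T]$. If $t\in A$, then $\max I(s)\ge t$ for $s\ge t$. Hence $\MM'\chi_K=\chi_K$ and $\xi(t)=\alpha L(\chi_K)\ge0$. If $t\in G$, then also $\min I(s)\ge t$ for $s\ge t$. Hence $\MM'(-\chi_K)=-\chi_K$ and $\xi(t)\le0$.
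\end{proof}

\begin{lemma}[Structure of the multiplier]\label{lem:str}
Suppose that \eqref{grad} and \eqref{sign} hold. Then each component has the following properties.
\begin{enumerate}
\item[(i)] If $t<T$ is an atom of $\lambda$, then $\lambda(\{t\})<0$ and $t\in G\cap\Sigma$.
\item[(ii)] On $A\setminus\{T\}$ we have $u=a^+$ and $\xi=\alpha a^-$. In particular, $\alpha\dot{\bar q}=a^+\chi_A$ a.e.
\item[(iii)] The non-atomic part of $\lambda$ is absolutely continuous, with density
\begin{equation}\label{l0}
\lambda_0=\alpha^{-1}g\,\chi_{A\cap\{a>0\}}-f\chi_{A\cap\{a\le0\}}\in L^2(0,T).
\end{equation}
\item[(iv)] If $\bar z(0)=0$, then no inactive interval starts at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $t\in A$ maximizes $\bar w$ over $[0,t]$, so $u(t)\ge0$. If moreover $t<T$, then
\begin{equation}\label{right}
u(t+)>0\quad\Longrightarrow\quad(t,t+\delta)\subset G\text{ for some }\delta>0\quad\Longrightarrow\quad\xi(t+)=0.
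\end{equation}

(i) Atoms lie in $A$. A positive atom would give $u(t+)>0$ and $\xi(t+)>0$, contrary to \eqref{right}. So the atom is negative, and $t\in G$. Then $\xi(t+)=\alpha\lambda(\{t\})<0$, and some interval $(t,t+\delta)$ does not meet $A$.

(ii) Let $t\in A\setminus\{T\}$. If $\xi(t)>0$, then $t\notin G$, so $t$ is not an atom and \eqref{right} gives $u(t)=0$. Thus $u(t)$ and $\xi(t)$ are nonnegative and their product vanishes. Now use \eqref{a} and Lemma~\ref{lem:max}(i).

(iii) Let $B$ be the set of points of $A\setminus\{T\}$ that are not atoms. The function $\phi=u-a^+$ has bounded variation, and it vanishes and is continuous at each point of $B$. For $y\ne0$, the function $\chi_{\{\phi>y\}}$ is therefore constant near each point of $B$. The coarea formula $|D\phi|(B)=\int_\R|D\chi_{\{\phi>y\}}|(B)\,dy$, see \cite[Thm.~3.40]{afp}, gives $|D\phi|(B)=0$. Since $D\phi=\lambda+(f-\dot a\chi_{\{a>0\}})dt$, the claim follows from \eqref{a}.

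(iv) On such an interval $(0,t)$ we would have $\bar q=0$, $\bar z=\lb$ and $\ddot{\bar z}=\bar z$. Thus $\bar z=-c\sinh$ with $c>0$, which forces $t=T\notin A$. But then \eqref{defs} gives $u(T)=0$, a contradiction.
\end{proof}

The next estimate lists all the ways in which $\Lambda$ can be negative to first order. Let $R$ be the set of negative atoms of the component $\lambda$, and put $\mu_t=-\lambda(\{t\})$. For $t\in R\setminus\{T\}$, let $t^*$ be the midpoint of the inactive interval that starts at $t$. Let $T^*=T$. Since $\alpha\bar q(t^*)=\bar w(t)$, we have
\[
0\le d_t(w):=\alpha q(t^*)-w(t)\le2\|\Delta w\|_\infty\qquad\forall t\in R.
\]

\begin{proposition}[Lower bound]\label{prop:low}
Suppose that \eqref{grad} and \eqref{sign} hold. Then, in each component and as $\e:=\|\Delta w\|_\infty\to0$,
\begin{equation}\label{low}
\Lambda(w)\ge-\sum_{t\in R}\mu_td_t(w)-\int|z|\lambda_0^-\,dt-o(\e).
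\end{equation}
\end{proposition}

\begin{proof}
Points with $\dot{\bar q}>0$ lie in $G$. Hence \eqref{Lam} and \eqref{sign} give $\Lambda(w)=\int\xi\dot q\,dt+\int|z|\,d\lambda$. By Lemma~\ref{lem:str}(iii),
\begin{equation}\label{low1}
\int|z|\,d\lambda\ge-\sum_{t\in R}\mu_t\big(\alpha q(t)-w(t)\big)-\int|z|\lambda_0^-\,dt.
\end{equation}

On $A$ we have $\xi\dot q\ge0$. Let $J=(s,t)$ be an inactive interval. By \eqref{lip}, $\alpha\int_J\dot q\le2\e$, and $\dot q=0$ a.e.\ on $\{\bar z<-2\e\}$. On $J$ we put $\tilde\xi=\xi+\alpha\mu_s\chi_{(s,s^*)}$ if $s\in R$, and $\tilde\xi=\xi$ otherwise. Let
\[
\omega_J(\e):=\sup\{\tilde\xi(\tau)^-:\tau\in J,\ \bar z(\tau)\ge-2\e\},\qquad\sup\emptyset:=0.
\]
As $\e\to0$, the points $\tau$ in this set concentrate at those endpoints of $J$ where $\bar z$ vanishes. By Lemma~\ref{lem:str}(iv), such endpoints lie in $A$. The one-sided limit of $\tilde\xi$ at such an endpoint is $\xi(s)$ or $\xi(t)$, and so it is nonnegative. Hence $\omega_J(\e)\to0$.

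For all $J$ but at most one we have $t\in A$, and then $\tilde\xi\ge\xi\ge-\int_J|g|$ on $J$. Dominated convergence gives $\sum_J\omega_J(\e)\to0$. Therefore
\[
\int\xi\dot q\,dt\ge-\sum_{s\in R\setminus\{T\}}\alpha\mu_s\big(q(s^*)-q(s)\big)-o(\e).
\]
Adding \eqref{low1} proves \eqref{low}.
\end{proof}

\begin{theorem}[Optimality conditions]\label{thm:main}
Let $\lb$ be a local minimizer of \eqref{P}. Then there are a unique left-continuous function $\xi:(0,T]\to\R^n$ of bounded variation and a unique $\R^n$-valued measure $\lambda$ such that, for $i=1,\dots,n$,
\begin{subequations}\label{sys}
\begin{gather}
\int\xi\cdot\dot v\,dt+\int\Big(\alpha v+\kappa'(\bar H)\int_0^\cdot v\,ds\Big)\cdot d\lambda=j'(\bar q)v+(\bar q(T)-q_d)\cdot v(T)\quad\forall v\in W^{1,1}_0,\label{sa}\\
\int v\cdot d\lambda+(\lb,v)_{H^1}=0\quad\forall v\in H^1_0,\label{sb}\\
\xi^i=0\text{ on }G^i,\qquad\xi^i\ge0\text{ on }A^i\setminus G^i,\label{sc}\\
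\lambda^i=0\text{ on }(0,T]\setminus A^i,\qquad\lambda^i\ge0\text{ on }A^i\setminus G^i,\label{sd}\\
|u^i(t+)|=|u^i(t)|\quad\forall t\in(0,T),\label{se}\\
\lambda^i(\{T\})\ge-2u^i(T)\quad\text{if }T\in A^i,\label{sf}\\
\lambda_0^i\ge0\quad\text{a.e.\ where }\dot{\bar q}^i=0.\label{sg}
\end{gather}
\end{subequations}
Here $u$ is the left derivative of $\bar w=\lb-\kappa(\bar H)$, and $\lambda_0$ is the density of the absolutely continuous part of $\lambda$. Moreover, the following holds for an arbitrary control $\lb\in H^1_0$.
\begin{enumerate}
\item[(I)] The system \eqref{sa}--\eqref{sd} has a solution if and only if $\lb$ is B-stationary.
\item[(II)] The full system \eqref{sys} has a solution if and only if $\lb$ is $L^\infty$-stationary. In this case, $\lambda_0$ is given by \eqref{l0}, and in each component
\begin{equation}\label{formula}
\lambda=\lambda_0\,dt-2\sum_{s\in\Sigma}a^+(s)\,\delta_s+\lambda(\{T\})\,\delta_T.
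\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Equation \eqref{sb} determines $\lambda$. By Fubini's theorem, \eqref{sa} says that $\xi$ is the function in \eqref{defs}. In view of Lemma~\ref{lem:meas}, it remains to prove (I) and (II). By Lemma~\ref{lem:red}, we may work with one component.

\emph{Step 1: proof of (I).} Necessity follows from Lemmas~\ref{lem:meas} and~\ref{lem:sign}. For the converse, let $w=\bar w+\tau h$ with $h\in H^1_0$. For $t\in G$ we have $I(t)=\{t\}$, so $z(t)=o(\tau)$ by \eqref{dansk}. For $t\in R$ we have $I(t^*)=\{t\}$, so $d_t(w)=o(\tau)$. Both quantities are uniformly $O(\tau)$, and $\lambda_0^-=0$ a.e.\ outside $G$. Dividing \eqref{low} by $\tau$ and using dominated convergence, we obtain $L(h)\ge0$. This extends to $C_0$ by density.

In Steps 2 to 4, $\lb$ is $L^\infty$-stationary. Thus \eqref{sign} holds, and $E(w)\ge-o(\|\Delta w\|_\infty)$.

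\emph{Step 2: proof of \eqref{se}.} Let $r\ne0$ be small and $\delta=|r|^{1/2}$. Let $\phi$ be the homeomorphism of $[0,T]$ that is the identity outside $(t-\delta,t+\delta)$, maps $t+r$ to $t$, and is affine on the two remaining intervals. For $w=\bar w\circ\phi$, rate independence gives $q=\bar q\circ\phi$ and $z=\bar z\circ\phi$. Since $\bar w$ is Lipschitz, $\Delta w$, $\Delta q$ and $\Delta z$ are $O(|r|)$, and they vanish outside $(t-\delta,t+\delta)$. By \eqref{F},
\begin{align*}
E(w)&=\frac{r}{2(\delta-r)}\int_t^{t+\delta}u^2-\frac{r}{2(\delta+r)}\int_{t-\delta}^tu^2+\int_{t-\delta}^{t+\delta}(\alpha\dot a\,\Delta q+f\Delta z)\\
&=\frac r2\big(u(t+)^2-u(t)^2\big)+o(|r|).
\end{align*}
Both signs of $r$ are allowed, so \eqref{se} follows.

\emph{Step 3: proof of \eqref{sf}.} Since $u(T)\ge0$, we may assume that $\mu:=-\lambda(\{T\})>0$. Then $T\in G$ and $\xi(T)=0$. Let $w(t)=\bar w(t)-\mu(t-T+r)^+$ with small $r>0$. The open interval $(T-r,T)$ contributes $o(r)$ to the last expression in \eqref{Lam}. Moreover,
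\[
|z(T)|\ge w(T-r)-w(T)=(\mu-u(T))r+o(r).
\]
Hence
\[
E(w)=-\mu|z(T)|+\tfrac12\mu^2r+o(r)\le\mu r\big(u(T)-\mu/2\big)+o(r),
\]
which gives $u(T)\ge\mu/2$.

\emph{Step 4: proof of \eqref{sg}.} Suppose that $Z=\{\dot{\bar q}=0,\ \lambda_0<0\}$ has positive measure. We shall lower the cost by inserting many short unloading phases. Almost every point of $Z$ lies in $G$, so $u=\xi=0$ a.e.\ on $Z$. Being of bounded variation, $u$ and $\xi$ are then differentiable with derivative zero a.e.\ on $Z$.

Divide $(0,T]$ into cells $J=(s,s+r]$ of length $r=T/k$. By the theorems of Lebesgue and Egorov, there are $c>0$ and a set $K\subset Z$ of positive measure such that $-1/c\le\lambda_0\le-c$ on $K$ and
\begin{equation}\label{egorov}
\sup_J(|u|+|\xi|)+\big|\lambda-\lambda_0(t)\mathcal L^1\big|(J)=o(r)\quad\text{as }k\to\infty,
\end{equation}
uniformly in $t\in K$. Here $J$ is the cell that contains $t$, and $\mathcal L^1$ is Lebesgue measure.

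On each cell that meets $K$, put $q=\bar q\circ\phi$ and $z=\bar z\circ\phi-\beta$, where
\[
\phi(\tau)=\min\{2\tau-s,s+r\},\qquad\beta(\tau)=\frac c2\big((\tau-s-r/2)(s+r-\tau)\big)^+.
\]
On the other cells keep $(\bar q,\bar z)$. The new pair is continuous and satisfies \eqref{compl}, because $q$ is constant where $\beta>0$. On a modified cell, \eqref{egorov} gives
\[
\Delta\dot q=o(r),\qquad\Delta\dot w=-\dot\beta+o(r),\qquad\Delta z=-\beta+o(r^2).
\]
The contribution of this cell to $E(w)$ is therefore at most
\[
-c\int_J\beta+\frac12\int_J\dot\beta^2+o(r^3)=-\frac{c^2r^3}{192}+o(r^3).
\]
At least $|K|/r$ cells are modified. So $E(w)\le-c^2|K|r^2/200$ for large $k$, while $\|\Delta w\|_\infty\le Cr^2$. This is a contradiction.

\emph{Step 5: sufficiency in (II).} Assume \eqref{sys}, and suppose that $E(w_k)\le-c\e_k$ along a sequence with $0<\e_k=\|\Delta w_k\|_\infty\to0$. Then $\|\Delta\dot w_k\|_2^2\le C\e_k$. By Lemma~\ref{lem:max}(i), $\dot z_k$ is bounded in $L^2$, so $\dot z_k\rightharpoonup\dot{\bar z}$. It follows that
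\[
\alpha\int_{\{z_k<0\}}\dot{\bar q}^2=\int\dot{\bar q}\,\dot z_k-\int_{\{z_k<0\}}\dot{\bar q}\,\Delta\dot w_k\longrightarrow\int\dot{\bar q}\,\dot{\bar z}=0.
\]
Thus the measure of $\{z_k<0\}\cap\{\dot{\bar q}>0\}$ tends to zero. By \eqref{sg} and \eqref{lip}, we get $\int|z_k|\lambda_0^-=o(\e_k)$.

Fix $t\in R$. If $t<T$, then $u(t)-u(t+)=\mu_t$, and \eqref{se} gives $u(t)=-u(t+)=\mu_t/2$. If $t=T$, then \eqref{sf} gives $u(t)\ge\mu_t/2$. Since $t\in G$, the point $t$ is the only maximizer of $\bar w$ on $[0,t^*]$, and $\bar w(t)>0$. Hence $\alpha q_k(t^*)=w_k(\tau_k)$ for large $k$, where $\tau_k\to t$. Let $J_{t,k}$ be the interval between $t$ and $\tau_k$, and let $r_k$ be its length. Then
\[
0\le d_t(w_k)\le|\Delta w_k(\tau_k)-\Delta w_k(t)|-\big(\mu_t/2-o(1)\big)r_k.
\]
In particular, $r_k=O(\e_k)$. Young's inequality $\mu_t|\Delta\dot w_k|\le\frac12|\Delta\dot w_k|^2+\frac12\mu_t^2$ now yields
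\[
\mu_td_t(w_k)\le\frac12\int_{J_{t,k}}|\Delta\dot w_k|^2+o(\e_k).
\]
For a finite set $R_0\subset R$, the intervals $J_{t,k}$, $t\in R_0$, are disjoint for large $k$. So \eqref{low} gives
\[
\liminf_{k\to\infty}E(w_k)/\e_k\ge-2\sum_{t\in R\setminus R_0}\mu_t.
\]
The sum can be made arbitrarily small, which is a contradiction.

Finally, at $s\in\Sigma$ we have $u(s+)\le0\le u(s)=a^+(s)$. By \eqref{se}, $\lambda(\{s\})=u(s+)-u(s)=-2a^+(s)$. Together with Lemma~\ref{lem:str}, this proves \eqref{formula}.
\end{proof}

\begin{remark}
Moving a corner by $r$ is a perturbation of size $|r|^{1/2}$ in $H^1$. If \eqref{se} fails, it can lower the cost by an amount of order $|r|$. Such a gain is too small to be seen by directional derivatives in $H^1$, but it rules out local optimality.

The link to free boundary problems is as follows. Minimizing $F$ over $q$ for fixed $z$ leaves, up to a constant,
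\[
\int\Big(\tfrac12\dot z^2+fz+\tfrac12(a^+)^2\chi_{\{z<0\}}\Big)dt+\bar b(T)z(T).
\]
This is a one-dimensional functional of the type studied in \cite{ac}, and \eqref{se} corresponds to its free boundary condition $|\dot z|=a^+$.
\end{remark}

\section{Second-order conditions}\label{s4}
In this section we require more of the data.

\begin{assumption}\label{assu2}
The function $\kappa$ is of class $C^2$ and nonincreasing, and $\kappa(y_0^i)>0$ for all $i$. The functional $j$ is of class $C^2$, and $j'(\bar q)$ is continuous on $[0,T]$.
\end{assumption}

Now $\bar z(0)<0$, and in \eqref{exp} we have
\begin{equation}\label{rest}
\|\Delta b\|_\infty\le C\|\Delta w\|_\infty,\qquad|\rho(w)|\le C\|\Delta w\|_\infty^2
\end{equation}
for small $\|\Delta w\|_\infty$. Moreover, $f=f_0-\kappa'(\bar H)\dot{\bar q}$ with the continuous function $f_0:=\lb-\kappa''(\bar H)\bar q^2$.

\begin{definition}
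An $L^\infty$-stationary control is \emph{regular} if, in each component, $A$ is a finite (possibly empty) union of compact intervals of positive length and $a>0$ on $A$.
\end{definition}

Regularity can often be deduced from optimality. On $A$ we have $\lb=\alpha\bar q+\kappa(\bar H)>0$, so the hypothesis on $f_0$ below holds whenever $\kappa$ is concave on the range of $\bar H$.

\begin{proposition}[Finitely many switches]\label{prop:finite}
Let Assumption~\ref{assu2} hold, let $\lb$ be locally optimal, and suppose that $f_0^i>0$ on $A^i$ for all $i$. Then each component has finitely many inactive intervals, and $a>0$ on $A\setminus\{T\}$. If, in addition, $\bar q^i(T)<q_d^i$ or $T\notin A^i$ for each $i$, then $\lb$ is regular.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:meas}, \eqref{exp} and \eqref{rest}, each component satisfies
\begin{equation}\label{almost}
E(w)\ge-C\|\Delta\dot w\|_1^2\quad\text{for small }\|\Delta\dot w\|_1.
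\end{equation}

Suppose that there are infinitely many inactive intervals. Then a sequence of them, written $(s,t)$ with $0<s<t<T$ and $r=t-s\to0$, converges to a point $t_0\in A$. Let $\varphi=f_0(t_0)>0$. On $(s,t)$ we have $\dot u=\varphi+o(1)$ and $\int_s^tu=0$. Hence $u(\tau)=\varphi\,(\tau-\frac{s+t}2)+o(r)$. By \eqref{se} and Lemma~\ref{lem:str}(ii), both $a(s)$ and $a(t)$ equal $\varphi r/2+o(r)$. Since $g-j'(\bar q)$ is constant on $(s,t)$, the oscillation of $\dot a=f_0+g/\alpha$ there is $o(1)$. So $a=\varphi r/2+o(r)$ on all of $(s,t)$.

Put $z=0$ and $\alpha\dot q=a$ on $(s,t)$, and keep $(\dot{\bar q},\bar z)$ elsewhere. Using \eqref{F} and $\int_s^tf\bar z=-\int_s^tu^2$, we find
\[
E(w)=-\frac12\int_s^t(a^2-u^2)=-\frac{\varphi^2r^3}{12}+o(r^3).
\]
Since $\|\Delta\dot w\|_1=O(r^2)$, this contradicts \eqref{almost}.

Next, suppose that $a(t)\le0$ at some $t\in A\setminus\{T\}$. Then $u(t)=u(t+)=0$. If $t$ were an endpoint of an inactive interval, then $\ddot{\bar z}=f_0>0$ would make $\bar z$ positive near $t$. So $t$ is an interior point of $A$. Near $t$, the measure $\lambda$ has no atoms and $\dot{\bar q}=a^+/\alpha$. Hence $f$ and $g$ are continuous there, and $a$ is of class $C^1$. Also $a\ge0$ near $t$, since $\lambda_0=-f_0<0$ on $A\cap\{a<0\}$ would violate \eqref{sg}. Thus $a(t)=\dot a(t)=0$.

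Let $\varphi=f_0(t)$. On $[t,t+r]$ put $\dot q=0$ and $z(\tau)=-\frac\varphi2(\tau-t)(t+r-\tau)$, and keep $(\dot{\bar q},\bar z)$ elsewhere. Then
\[
E(w)=\int_t^{t+r}\Big(\tfrac12\dot z^2+fz+\tfrac12a^2\Big)=-\frac{\varphi^2r^3}{24}+o(r^3),
\]
which again contradicts \eqref{almost}. Hence $a>0$ on $A\setminus\{T\}$.

An isolated point $t<T$ of $A$ would lie outside $G$. It would not be an atom, so $u(t+)=a(t)>0$, and by \eqref{right} it could not be isolated. Finally, let $T\in A$ and $\bar q(T)<q_d$. Then $\alpha\lambda(\{T\})=\bar q(T)-q_d-\xi(T)<0$. So $T\in G$, and $T$ is not isolated in $A$. By \eqref{sf}, $a(T)=u(T)>0$.
\end{proof}

Let $\lb$ be regular. Its second variation acts on directions that may jump at the corners of $\bar w$. For each component, let $\Gamma\supset\Sigma$ be the set of all endpoints in $(0,T)$ of inactive intervals. Let $V$ be the space of functions $h=(h^i)$ with $h(0)=0$ such that $h^i$ is of class $H^1$ on each interval of $(0,T)\setminus\Sigma^i$. We write $\dot h$ for the piecewise derivative, and
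\[
[h]_s=h(s+)-h(s-),\qquad\langle h\rangle_s=\tfrac12\big(h(s+)+h(s-)\big).
\]
For $h\in V$ we define, in each component,
\[
\alpha\,\delta q:=\begin{cases}h&\text{on }A,\\ \langle h\rangle_s&\text{on the inactive interval starting at }s\in\Sigma,\\ 0&\text{on the inactive interval starting at }0,\end{cases}
\]
as well as $\delta H:=\int_0^\cdot\delta q$ and $\delta b:=\kappa'(\bar H)\delta q+\kappa''(\bar H)\bar q\,\delta H$. The shifts of the switching times and their weights are
\begin{equation}\label{shift}
\begin{aligned}
\sigma_s&:=\frac{[h]_s}{2a(s)},&\gamma_s&:=-\frac{g(s+)}\alpha-2f_0(s)&&\text{for }s\in\Sigma,\\
\sigma_t&:=\frac{\alpha\,\delta q(t-)-h(t)}{a(t)},\quad&\gamma_t&:=\frac{g(t)}\alpha&&\text{for }t\in\Gamma\setminus\Sigma.
\end{aligned}
\end{equation}
The second variation is the quadratic form
\begin{align*}
Q(h):={}&\|\dot h+\delta b\|_2^2+\|h+\kappa'(\bar H)\delta H\|_2^2+|\delta q(T)|^2+j''(\bar q)[\delta q,\delta q]-\int\kappa''(\bar H)(\delta H)^2\cdot d\lambda\\
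&+\sum_{i=1}^n\Big(\sum_{t\in\Gamma^i}a^i(t)\gamma^i_t(\sigma^i_t)^2+2\sum_{s\in\Sigma^i}[h^i]_s\langle\delta b^i\rangle_s\Big).
\end{align*}

\begin{theorem}[No-gap second-order conditions]\label{thm:second}
Let Assumption~\ref{assu2} hold and let $\lb$ be regular. If $\lb$ is locally optimal, then $Q\ge0$ on $V$. Moreover, $Q>0$ on $V\setminus\{0\}$ if and only if there are $c,\delta>0$ such that
\begin{equation}\label{growth}
\JJ(\ell)\ge\JJ(\lb)+c\|\ell-\lb\|_\infty^2\quad\text{for all $\ell\in H^1_0$ with }\|\ell-\lb\|_\infty\le\delta.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a formula for $E$.} Consider one component, and let $\|\Delta w\|_\infty\le C\e$ with $\e$ small. For an inactive interval $J$, let $J'$ be the component of $\{z<0\}\cap(0,T)$ that contains the midpoint of $J$.

By regularity and \eqref{se}, we have $|\bar z|\ge c\operatorname{dist}(\cdot,A)$ if $A\ne\emptyset$. So $z<0$ outside a $C\e$-neighborhood of $A$. On the other hand, $q$ is constant on $J'$ and $\dot{\bar q}\ge c$ a.e.\ on $A$, so $|J'\cap A|\le C\e$. Hence each endpoint $t\in\Gamma$ of $J$ corresponds to an endpoint $t'$ of $J'$ with $|t'-t|\le C\e$, while endpoints at $0$ or $T$ stay fixed. We call the interval between $t$ and $t'$ a \emph{layer}.

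Let $p_J$ be the extension of $u|_J$ to $[0,T]$ with $\dot p_J=f$. Note that $f$ is bounded. Put
\[
A':=(0,T)\setminus\bigcup_JJ',\qquad N:=A'\cap\{z<0\},\qquad p:=a\chi_{A'}+\sum_Jp_J\chi_{J'},\qquad\theta:=(\dot w-p)(1-\chi_N).
\]
On $A'\setminus N$ the integrand of $F$ equals $\frac12\theta^2$. On $J'$ it equals $\frac12\theta^2+\frac{d}{dt}(p_Jz)+\frac12(a^2-p_J^2)$. The function $z$ vanishes at the points $t'$, and $z(0)$ is fixed. If $J$ ends at $T$, then $T\notin A$ and $p_J(T)=-\bar b(T)$. Therefore
\begin{equation}\label{E2}
E(w)=\frac12\|\theta\|_2^2+\frac12\sum_J\Big(\int_{J'}-\int_J\Big)(a^2-p_J^2)+\int_N\Big(\tfrac12\dot w^2+fz+\tfrac12a^2\Big)+\chi_A(T)\bar b(T)z(T).
\end{equation}
The last term is nonnegative because $\kappa'\le0$. On $N$ we have $a\ge c$ and $|z|\le C\e$, so the integral over $N$ is at least $c\int_N(1+\dot w^2)$.

We now expand the sum. At a right endpoint $t\in\Gamma$, the function $a-p_J$ vanishes, and its derivative $g/\alpha$ is continuous at $t$. At a left endpoint $s\in\Sigma$, the function $a+p_J$ vanishes by \eqref{se}, and its derivative is $2f+g/\alpha$. The jump of $f$ at $s$ is $\kappa'(\bar H(s))a(s)/\alpha$. By \eqref{formula}, the jump of $g$ is $-2\kappa'(\bar H(s))a(s)$. So both one-sided limits of $2f+g/\alpha$ equal $-\gamma_s$. It follows that
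\begin{equation}\label{bd}
\sum_J\Big(\int_{J'}-\int_J\Big)(a^2-p_J^2)=\sum_{t\in\Gamma}a(t)\gamma_t(t'-t)^2+o(\e^2).
\end{equation}

We shall also use the identities
\begin{equation}\label{split}
\Delta\dot w=\theta+(p-u)+(\dot w-a)\chi_N,\qquad\alpha\Delta\dot q=\theta\chi_{A'}+a(\chi_{A'}-\chi_A)-a\chi_N.
\end{equation}
The function $p-u$ vanishes outside the layers. It is $O(\e)$ on the layer at $t\in\Gamma\setminus\Sigma$, and it equals $2a(s)\operatorname{sgn}(s'-s)+O(\e)$ on the layer at $s\in\Sigma$. Let $D$ be the sum over all components of $\|\theta\|_2^2+\int_N(1+\dot w^2)$.

\emph{Step 2: passage to the limit.} Consider a sequence with $\e\to0$, $\|\Delta w\|_\infty\le C\e$ and $D\le C\e^2$. Along a subsequence, $\theta/\e$ converges weakly in $L^2$ and $(t'-t)/\e\to\hat\sigma_t$. Define $h\in V$ by $\theta/\e\rightharpoonup\dot h$ and $[h]_s=2a(s)\hat\sigma_s$.

We integrate \eqref{split}, noting that the terms on $N$ contribute $O(\e^2)$. Uniformly outside the layers, we obtain $\Delta w/\e-h\to0$ and $\alpha\Delta q/\e-m\to0$. Here $m(0)=0$, $\dot m=\dot h\chi_A$ piecewise, and $m$ jumps by $a(s)\hat\sigma_s$ at $s\in\Sigma$ and by $-a(t)\hat\sigma_t$ at $t\in\Gamma\setminus\Sigma$. Since $\Delta w=\alpha\Delta q$ on $(A\cap A')\setminus N$, we have $m=h$ a.e.\ on $A$. Hence $m=\alpha\,\delta q$, and $\hat\sigma_t=\sigma_t$ for all $t\in\Gamma$.

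Within each layer, $\Delta w/\e$ and $\Delta q/\e$ are affine up to a uniform error $o(1)$. Consequently $\|\Delta w\|_\infty/\e\to\|h\|_\infty$, and $\Delta b/\e\to\delta b$ boundedly and a.e. Further, if $\sigma_s\ne0$, the mean of $\Delta b/\e$ over the layer at $s\in\Sigma$ tends to $\langle\delta b\rangle_s$. By \eqref{split},
\[
\e^{-2}\int\Delta\dot w\,\Delta b\longrightarrow\int\dot h\,\delta b+\sum_{s\in\Sigma}[h]_s\langle\delta b\rangle_s
\]
in each component. We insert this, \eqref{E2} and \eqref{bd} in \eqref{exp}, and apply Taylor's formula to $\rho$. The result is
\begin{equation}\label{liminf}
\liminf2\e^{-2}\big(\JJ(\ell)-\JJ(\lb)\big)\ge Q(h).
\end{equation}
If all sets $N$ are empty and $\theta/\e$ converges strongly, then the limit exists and equals $Q(h)$.

\emph{Step 3: sufficiency.} If \eqref{growth} fails, there is a sequence with $0<\e=\|\Delta w\|_\infty\to0$ and $\JJ(\ell)-\JJ(\lb)\le o(\e^2)$. Step 1 gives
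\[
\sum_iE^i(w^i)\ge cD-C\e^2,\qquad\|\Delta\dot w\|_1\le C(\sqrt D+\e+D).
\]
With \eqref{exp} and \eqref{rest}, we get $cD\le C\e(\sqrt D+\e+D)$, and so $D\le C\e^2$. Step 2 then provides $h\in V$ with $\|h\|_\infty=1$ and $Q(h)\le0$.

\emph{Step 4: necessity.} Let $h\in V$ with $\dot h\in L^\infty$. Put $t'=t+\e\sigma_t$ for $t\in\Gamma$, and define $J'$, $A'$ and $p$ from these points. Define $w\in W$ by
\[
\dot w=p+\e\dot h+\sum_Jc_J\chi_{J'}.
\]
If $J$ ends at $T$, we take $c_J=0$. For $J=(s,t)$ with $t<T$, we choose $c_J$ so that $w(t')=w(s')$ if $s>0$, and $w(t')=0$ if $s=0$. For $s>0$, \eqref{shift} gives
\[
\int_{J'}(p_J+\e\dot h)=\e\big(a(s)\sigma_s+a(t)\sigma_t+h(t)-h(s+)\big)+O(\e^2)=O(\e^2).
\]
For $s=0$, it gives $w(0)+\int_{J'}(p_J+\e\dot h)=\e(a(t)\sigma_t+h(t))+O(\e^2)=O(\e^2)$. So $c_J=O(\e^2)$ in all cases, and $\|\Delta w\|_\infty\le C\e$.

For small $\e$, the function $w$ is increasing on each interval of $A'$. On $J'$ it stays below the level $w(s')$, or below $0$ if $s=0$. Near the switching times this follows from $p_J(s)<0<p_J(t)$, and away from them it follows from $w\to\bar w$. Hence the intervals $J'$ are exactly the components of $\{z<0\}\cap(0,T)$. Thus $N=\emptyset$ and $\theta/\e\to\dot h$ in $L^2$. By Step 2,
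\[
2\e^{-2}\big(\JJ(\ell)-\JJ(\lb)\big)\to Q(h),\qquad\|\Delta w\|_\infty/\e\to\|h\|_\infty.
\]
Local optimality and Lemma~\ref{lem:meas} now give $Q(h)\ge0$, and \eqref{growth} gives $Q(h)\ge c\|h\|_\infty^2$. Both inequalities extend to $V$ by density.
\end{proof}

Proposition~\ref{prop:finite} and Theorems~\ref{thm:main} and~\ref{thm:second} combine to a characterization that presupposes nothing about the switching structure. It concerns the case $\bar q(T)<q_d$, which was left open in \cite{betz}.

\begin{corollary}\label{cor}
Let Assumption~\ref{assu2} hold. For all $i$, suppose that $\kappa$ is concave on the range of $\bar H^i$ and that $\bar q^i(T)<q_d^i$. Then \eqref{growth} holds if and only if \eqref{sys} has a solution, $\lb$ is regular, and $Q>0$ on $V\setminus\{0\}$.
\end{corollary}

\begin{remark}
If some $\Sigma^i$ is nonempty, quadratic growth cannot hold in the $H^1$ norm. Indeed, take $h$ with a nonzero jump in Step 4. Then $\JJ(\ell)-\JJ(\lb)=O(\e^2)$, whereas $\|\Delta\ell\|_{H^1}^2$ is of exact order $\e$.
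\end{remark}

\section{Comparison with earlier optimality conditions}\label{s5}
The system of \cite[Thm.~3.8]{betz} consists of \eqref{sa}, \eqref{sb} and the relations $\dot{\bar q}\,\xi=0$ and $\bar z\lambda=0$. These follow from \eqref{sc} and \eqref{sd}. The formal system of \cite[Sec.~4]{betz} requires in addition that
\begin{equation}\label{formal}
\xi\ge0\quad\text{and}\quad\lambda_0\ge0\quad\text{a.e.\ where }\dot{\bar q}=\bar z=0,
\end{equation}
where we read the pointwise value of the multiplier as its density. By \eqref{sc} and \eqref{sg}, this holds at every local minimizer, for all admissible $\kappa$, $j$ and $q_d$.

The following examples show that \eqref{sys} is strictly stronger than both the formal system and strong stationarity. In both, $n=1$, $\alpha=1$ and $\kappa=0$, so that $w=\ell$.

\begin{example}[A continuum of spurious strongly stationary points]\label{ex:1}
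Let $q_d=1$ and $j(q)=-\int q\,dt$. For $\tau\in(0,T)$ put
\[
\vartheta=\tanh(T-\tau),\qquad d=\frac{T-\tau-\vartheta(1-e^{-\tau})}{e^\tau+\vartheta\sinh\tau}>0,
\]
and let $m=1-e^{-\tau}+d\sinh\tau$ and $p=e^{-\tau}+d\cosh\tau$. Consider the control
\[
\ell_\tau(t)=\begin{cases}1-e^{-t}+d\sinh t,&t\le\tau,\\ m\cosh(T-t)/\cosh(T-\tau),&t\ge\tau.\end{cases}
\]
Here $A=G=(0,\tau]$, and \eqref{sb} holds with $\lambda=-\chi_{(0,\tau)}dt-(p+m\vartheta)\delta_\tau$. On $(0,\tau]$ we find
\[
\xi=m-1-(T-\tau)+p+m\vartheta=0
\]
by the choice of $d$. So every $\ell_\tau$ satisfies \eqref{sa}--\eqref{sd} and \eqref{formal}. In particular, it is B-stationary.

The reflection law \eqref{se} reads $p=m\vartheta$. The difference $p-m\vartheta$ is an analytic function of $\tau$ in a neighborhood of $[0,T]$, with value $e^{-T}$ at $\tau=T$. Hence only finitely many $\ell_\tau$ satisfy \eqref{sys}, and the others are not local minimizers.

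Corners do occur at optimal controls. Since $\JJ$ is coercive and weakly lower semicontinuous, it has a global minimizer $\lb$. Let $T\ge4$. The control $(1-|t-1|)^+$ has cost $11/6-T<-T/2$. A control with $z\equiv0$ has cost at least $\int(\ell^2/2-\ell)\ge-T/2$. So $\lb$ has an inactive interval, and by Lemma~\ref{lem:str}(iv) it starts at some $s>0$. If $u(s+)=0$, then $\lb=\bar q(s)\cosh(\cdot-s)\ge\bar q(s)$ on this interval, which is impossible. Hence $u(s+)<0$, and $\lambda$ has an atom at $s$. In particular, $\lambda\notin L^2$ and $\xi\notin H^1$. The uniform $L^2$ bound on the viscous multipliers discussed in \cite[Rem.~3.9]{betz} is therefore false in general.
\end{example}

\begin{example}[B-stationarity does not imply the formal signs]
Let $\lb\in C^2[0,T]$ be strictly increasing with $\lb(0)=0$, and suppose that $\dot\lb$ vanishes on a Cantor set of positive measure. Put $j(q)=\int(\ddot\lb-\lb)q\,dt$ and $q_d=\lb(T)+\dot\lb(T)$. Then
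\[
A=G=(0,T],\qquad\lambda=(\ddot\lb-\lb)\,dt-\dot\lb(T)\delta_T,\qquad\xi=0.
\]
By Theorem~\ref{thm:main}(I), $\lb$ is B-stationary, and \eqref{se} and \eqref{sf} hold as well. However, $\lambda_0=-\lb<0$ a.e.\ on the Cantor set, so \eqref{sg} and \eqref{formal} fail. The sign conditions sought in \cite{betz} are thus necessary for optimality, but they cannot be derived from B-stationarity alone.
\end{example}

\end{document}
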